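# WORST-CASE STORAGE BARRIERS FOR CONSTRAINT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amount of information that a constraint preconditioner must hold in order to accelerate convergence is considered. The systems have $n$ variables, $m$ constraints, and a general, possibly dense, positive definite $(1,1)$ block of condition number at most $\kappa$, where $\kappa\ge 8$. The $(1,1)$ block of the preconditioner is symmetric, and positive definite on the nullspace of the constraints. For large $n-m$, no class of such preconditioners described by $(n-m)^2/\operatorname{polylog}\kappa$ bits appreciably improves the worst-case convergence factor of conjugate gradients during the first $(n-m)/\operatorname{polylog}\kappa$ steps in exact arithmetic. The result allows for every form of eigenvalue clustering. In contrast, $O((n-m)^2\log\kappa)$ bits reduce the condition number to 3. For preconditioners with exact real entries, nearly matching bounds relate the number of entries to the step at which the iteration terminates. For a fixed number of matrix-vector products, the quadratic storage barrier is extended to all deterministic methods.

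**Key words.** preconditioning, indefinite matrices, conjugate gradients, lower bounds, random matrices

**AMS subject classifications.** 65F08, 65F10, 60B20, 68Q17

## 1. Introduction

In this paper, we ask how much can be gained by the best possible choice of a preconditioner of given size for the linear system

$$
\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}b_1\\ b_2\end{bmatrix}. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric, $B\in\mathbb R^{m\times n}$ has full rank, and $d=n-m>0$. The columns of $Z$ form an orthonormal basis for the nullspace of $B$, and $H=Z^TAZ$ is assumed to be positive definite. We allow $m=0$, so that ordinary positive definite systems are included.

Keller, Gould, and Wathen [10] analyzed the *constraint preconditioner*

$$
\mathcal G=\begin{bmatrix}G&B^T\\ B&0\end{bmatrix}.
$$

We call $G$ *admissible* if it is symmetric and $M=Z^TGZ$ is positive definite. They showed that the preconditioned matrix then has $2m$ unit eigenvalues together with the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $M^{-1}H$. If $k$ of the $\lambda_i$ are distinct, its Krylov subspaces have dimension at most $k+2$.

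The associated projected conjugate gradient (CG) method [7] is CG for $H$ with preconditioner $M$. We assume exact arithmetic throughout. By a theorem of Greenbaum [8], its relative energy-norm error after $t$ steps, for the worst right-hand side, equals

$$
\mathcal E_t(H,M)=\min_{\deg p\le t,\ p(0)=1}\ \max_i|p(\lambda_i)|.
$$

If $I\preceq A\preceq\kappa I$, the choice $G=I$, which uses no information about $A$, gives

$$
\mathcal E_t(H,I)\le 2\rho(\kappa)^t,\qquad \rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.2}
$$

The hope behind [10], and behind later constructions such as [5], is that some $G$ much simpler than $A$ will do better. Such a $G$ need not reduce the condition number, since it is enough to cluster the $\lambda_i$.

To measure simplicity, we call any set of at most $2^S$ admissible matrices a *class of $S$ bits*. The class may depend on $B$ and $\kappa$. Its member may be selected at any cost and with full knowledge of $A$, but before the right-hand side is known.

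*Example* 1.1 (sparse blocks). The admissible matrices with $s$ nonzero entries in arbitrary positions, each held in a word of $b$ bits, form a class of $O(s(b+\log n))$ bits. This includes diagonal blocks, as used in [10].

*Example* 1.2 (data-sparse blocks). Limited-memory, low-rank, Kronecker, and hierarchical formats define classes of $S$ bits, where $S$ is the memory that they occupy.

Our main result, Theorem 3.2, is as follows. Let $\kappa\ge8$, $0<\eta\le1$, $\zeta=\eta/\log\kappa$, and $d\ge C\zeta^{-19}$. For every $B$ and every class of $c\zeta^{18}d^2$ bits, there is a matrix $A$, in general dense, with $I\preceq A\preceq\kappa I$, for which every member of the class satisfies

$$
\mathcal E_t(H,M)\ge\rho(e^{-\eta}\kappa)^t\qquad(1\le t\le c\zeta^4d). \tag{1.3}
$$

Here and below, $c$ and $C$ denote positive absolute constants whose values may change. Thus, for fixed $\kappa$ and over $o(d)$ steps, $o(d^2)$ bits yield no asymptotic improvement of the worst-case factor $\rho(\kappa)$.

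Earlier limits on preconditioning that we know of concern particular formats. Examples are diagonal scalings (van der Sluis [17]), prescribed patterns (Greenbaum and Rodrigue [9]), and circulant-like matrices (Serra Capizzano and Tyrtyshnikov [15]). Andoni et al. [2] show that approximating a general quadratic form requires quadratically many bits, but poor approximation does not imply slow convergence. The lower bounds on matrix-vector products of Nemirovsky [13], Kovalev and Borodich [11], and Dereziński, Epperly, and Meyer [4] do not allow information computed beforehand from the whole matrix.

In section 2, we exhibit a random matrix whose eigenvalues are spread apart, in distribution, by every fixed positive definite preconditioner. Section 3 proves (1.3). Section 4 shows that termination with exact real entries obeys a different law, so that counting bits is essential. Section 5 treats arbitrary deterministic methods under a stronger restriction on storage.

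## 2. Preconditioning a random Hessian

Let $W(u)$ be a $d\times d$ matrix of independent standard Brownian motions, and let $X$ solve the Stratonovich equation $\mathrm dX=X\circ\mathrm dW$, $X(0)=I$. Our reduced Hessian will be a multiple of

$$
H_\tau=X(\tau)X(\tau)^T
$$

for a suitable $\tau>0$.

### 2.1. Eigenvalue distribution

Fix a positive definite $M$, and write the eigenvalues of $M^{-1}H_u$ in increasing order as $e^{2\ell_i(u)}$. They are the squared singular values of $M^{-1/2}X(u)$, which solves the same equation as $X$. The preconditioner therefore enters only through the initial condition.

Norris, Rogers, and Williams [14] show that, if the $\ell_i$ are distinct initially, then they remain distinct and satisfy

$$
\mathrm d\ell_i=\mathrm d\beta_i+\tfrac12\sum_{j\ne i}\coth(\ell_i-\ell_j)\,\mathrm du, \tag{2.1}
$$

where the $\beta_i$ are independent standard Brownian motions. The coefficients are locally Lipschitz on $\{\ell_1<\dots<\ell_d\}$, so the solution is strong and unique.

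The gaps $\gamma_i=\ell_{i+1}-\ell_i$ satisfy $\mathrm d\gamma_i=\mathrm d(\beta_{i+1}-\beta_i)+F_i(\gamma)\,\mathrm du$, with

$$
F_i(\gamma)=\coth\gamma_i+\tfrac12\sum_{j\ne i,i+1}\big[\coth(\gamma_i+s_{ij})-\coth s_{ij}\big]. \tag{2.2}
$$

Here $s_{ij}$ is the distance from $\ell_j$ to $[\ell_i,\ell_{i+1}]$, which is a sum of gaps other than $\gamma_i$. Since $\coth$ is convex on $(0,\infty)$, we have $\partial F_i/\partial\gamma_l\ge0$ for $l\ne i$.

Now drive two solutions by the same Brownian motions. The difference $e=\gamma-\tilde\gamma$ of their gaps solves the ordinary differential equation

$$
\dot e=\Big(\int_0^1F'(\tilde\gamma+\theta e)\,\mathrm d\theta\Big)e .
$$

The coefficient matrix is continuous in time and has nonnegative off-diagonal entries. Hence $e(0)\ge0$ implies $e(\tau)\ge0$. This leads to the following theorem.

**THEOREM 2.1.** *Let $M\in\mathbb R^{d\times d}$ be symmetric positive definite and let $\tau>0$. The distributions of the ordered eigenvalues $\lambda_i$ of $M^{-1}H_\tau$ and $\mu_i$ of $H_\tau$ can be coupled so that*

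$$
\lambda_{i+1}/\lambda_i\ \ge\ \mu_{i+1}/\mu_i\qquad(1\le i<d).
$$

*Proof.* Add $i\varepsilon$ to the $i$th coordinate of the initial points belonging to $M$ and to $I$. Both points then have distinct coordinates, and the gaps of the first are at least those of the second. The argument above couples the resulting processes. As $\varepsilon\to0$, their distributions at time $\tau$ converge to the required ones, because singular values depend continuously on the matrix. Any weak limit of the couplings retains the inequalities. ∎

Order-preserving couplings of eigenvalue diffusions are a known device; see Śniady [16] and [1, section 4.3]. The order in Theorem 2.1 is the one that governs CG. Indeed, for $t<d$, Greenbaum's formula [8] reads

$$
\mathcal E_t=\max_{|J|=t+1}\Big(\sum_{i\in J}\ \prod_{j\in J\setminus\{i\}}|1-\lambda_i/\lambda_j|^{-1}\Big)^{-1},
$$

where a set containing a repeated eigenvalue contributes zero. Increasing the ratios of consecutive eigenvalues cannot decrease any $|1-\lambda_i/\lambda_j|$, and so cannot decrease $\mathcal E_t$. A union bound gives the next result.

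**COROLLARY 2.2.** *Let $\mathcal F$ be a finite set of symmetric positive definite matrices of order $d$, and let $\varepsilon_t$ $(1\le t<d)$ be given numbers. Then*

$$
\mathbb P\{\mathcal E_t(H_\tau,M)<\varepsilon_t\text{ for some }t\text{ and some }M\in\mathcal F\}
\le|\mathcal F|\ \mathbb P\{\mathcal E_t(H_\tau,I)<\varepsilon_t\text{ for some }t\}.
$$

It remains to show that *unpreconditioned* CG is extremely unlikely to converge quickly.

### 2.2. Eigenvalue bounds

From now on, $e^{2\ell_i}$ are the eigenvalues of $H_\tau$ itself. On $\{\ell_1<\dots<\ell_d\}$, define

$$
U(\ell)=\frac{\|\ell\|^2}{2\tau}-\frac12\sum_{i<j}\log\big[(\ell_j-\ell_i)\sinh(\ell_j-\ell_i)\big].
$$

This function has a positive definite Hessian and tends to infinity at the boundary and at infinity. It has a unique minimizer $\bar\ell$, which depends continuously on $\tau$. Subtracting from each convex term its tangent at $\bar\ell$, and discarding the $\sinh$ terms, gives

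$$
U(\ell)-U(\bar\ell)\ge\frac{\|\ell-\bar\ell\|^2}{2\tau}+\frac12\sum_{i<j}h(r_{ij}), \tag{2.3}
$$

where $h(r)=r-1-\log r$ and $r_{ij}=(\ell_j-\ell_i)/(\bar\ell_j-\bar\ell_i)$.

**LEMMA 2.3.** *The $\ell_i$ are almost surely distinct, and for $v>0$,*

$$
\mathbb P\{U(\ell)-U(\bar\ell)\ge v\}\le2^d\exp(\tau d^2/8-v/2).
$$

*Proof.* We compare (2.1) with the process obtained by replacing $\coth s$ by $1/s$. This is Dyson's process for real symmetric matrices. Started at zero, its density at time $\tau$ is proportional to $e^{-\|\ell\|^2/(2\tau)}\prod_{i<j}(\ell_j-\ell_i)$; see [1, sections 2.5 and 4.3].

The two drifts are the gradients of

$$
\Psi_0=\tfrac12\sum_{i<j}\log(\ell_j-\ell_i),\qquad \Psi_1=\tfrac12\sum_{i<j}\log\sinh(\ell_j-\ell_i).
$$

The difference $\Phi=\Psi_1-\Psi_0$ is smooth and has a bounded gradient. Start both processes at the same point with distinct coordinates. By Girsanov's theorem and Itô's formula, the density of (2.1) relative to Dyson's process is

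$$
\exp\Big(\Phi(\ell(\tau))-\Phi(\ell(0))-\int_0^\tau V\,\mathrm du\Big),\qquad
2V=|\nabla\Psi_1|^2+\Delta\Psi_1-|\nabla\Psi_0|^2-\Delta\Psi_0 .
$$

On expanding the squares, each triple of indices contributes a multiple of the cyclic sum of $f(\ell_i-\ell_j)f(\ell_i-\ell_k)$. This sum equals 1 for $f=\coth$ and 0 for $f(s)=1/s$. Therefore

$$
V=\text{constant}+\tfrac14\sum_{i<j}\big[(\ell_j-\ell_i)^{-2}-\sinh^{-2}(\ell_j-\ell_i)\big].
$$

Each bracket lies in $[0,1]$, so the oscillation of $V$ is at most $d^2/8$. With $\mathbb E_0$ denoting expectation for Dyson's process, it follows for bounded continuous $g\ge0$ that

$$
\mathbb E\,g\le e^{\tau d^2/8}\,\mathbb E_0(ge^\Phi)/\mathbb E_0e^\Phi .
$$

Let the initial point tend to zero, which is permissible because $\Phi$ grows at most linearly. We find that the distribution of $\ell$ is at most $e^{\tau d^2/8}$ times the probability distribution with density proportional to $e^{-U}$.

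Finally, put $U_0=U-U(\bar\ell)$. Convexity gives $U_0((\ell+\bar\ell)/2)\le U_0(\ell)/2$, and hence $\int e^{-U_0/2}\le2^d\int e^{-U_0}$. Markov's inequality for $e^{U_0/2}$ completes the proof. ∎

**LEMMA 2.4.** *For every $i<d$, we have $\bar\ell_{i+1}-\bar\ell_i\ge\tau$. If $1\le k\le d/6$ and $k\tau\le1$, then $\bar\ell_{i+k}-\bar\ell_i\le C\sqrt{k\tau}$ for every $i\le d-k$.*

*Proof.* The minimizer satisfies

$$
\bar\ell_i/\tau=\tfrac12\sum_{j\ne i}f(\bar\ell_i-\bar\ell_j),\qquad f(s)=\coth s+1/s. \tag{2.4}
$$

The function $f$ is odd and decreases on each half-line. For $s>0$, it satisfies $f(s)>1$ and $sf(s)\le2+s$.

Let the $i$th gap be the smallest, and subtract (2.4) for $i$ from (2.4) for $i+1$. For $j<d$ with $j\ne i$, we have $f(\bar\ell_{i+1}-\bar\ell_{j+1})\ge f(\bar\ell_i-\bar\ell_j)$. The two remaining terms, $f(\bar\ell_{i+1}-\bar\ell_1)$ and $f(\bar\ell_d-\bar\ell_i)$, each exceed 1. This proves the lower bound.

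Next take $q\ge2$ consecutive indices with $q\tau\le6$, and let $\mu$ be the mean of the corresponding $\bar\ell_i$. Multiply (2.4) by $\bar\ell_i-\mu$ and sum over these indices. An outside index $j$ contributes a nonpositive amount, because $f(\bar\ell_i-\bar\ell_j)$ decreases with $i$. The root mean square $R$ of the pairwise distances within the group therefore satisfies $R^2\le q\tau(1+R/2)$, so $R\le C\sqrt{q\tau}$.

If $k\le i\le d-2k+1$, apply this to the indices $i-k+1,\dots,i+2k-1$. At least $k^2$ of their distances are at least $\bar\ell_{i+k}-\bar\ell_i$, and the upper bound follows. The same argument gives $\bar\ell_{2l}-\bar\ell_l\le C\sqrt{l\tau}$ for $l<2k$. Summing over powers of two yields $\bar\ell_{2k}-\bar\ell_1\le C\sqrt{k\tau}$, which covers $i<k$. The other end is symmetric. ∎

**LEMMA 2.5.** *Let $\tau\le1/4$ and $\chi=\tau^{1/4}$. The probability that some gap $\ell_{i+1}-\ell_i$ exceeds $3\chi$ is at most $2d\exp(-1/(16\sqrt\tau))$.*

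*Proof.* Start (2.1) with positive gaps smaller than $\chi$. If $\gamma_i(\tau)>3\chi$, consider the last time at which $\gamma_i=\chi$. By (2.2), the drift after that time contributes at most $\tau\coth\chi\le\chi$. Hence $\max_{u\le\tau}|\beta_{i+1}-\beta_i|>\chi/2$, which has probability at most $2e^{-\chi^2/(16\tau)}$. Sum over $i$, and let the initial point tend to zero. ∎

## 3. Convergence

Since $t$ may be proportional to $d$, it is not enough to know that the eigenvalues fill an interval on a coarse scale. We must also exclude fine clusters at the roots of the CG polynomial. The next lemma does both. It uses logarithmic potentials, whose role in the analysis of CG is described by Beckermann and Kuijlaars [3].

Attach weights $0<a_i\le a$ to positive numbers $\lambda_1<\dots<\lambda_N$. Let $\Lambda_{ij}$ be the sum of the weights from $i$ to $j$ inclusive, and measure the crowding at $i$ by

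$$
D_i=\sum_{j\ne i}a_j\log^+\frac{\Lambda_{ij}}{|\log(\lambda_i/\lambda_j)|},
$$

where $\log^+=\max\{\log,0\}$.

**LEMMA 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $L_0\ge1$ and $0<\delta\le1/4$, and call $i$ good if $D_i\le D_*:=c_0\delta^2/L_0$. If the good indices have total weight at least $L_0+2\delta+2ta$, then every polynomial $p$ of degree at most $t$ with $p(0)=1$ satisfies*

$$
\max_i|p(\lambda_i)|\ge\rho(e^{L_0})^t .
$$

*Proof.* We first construct a reference measure. The arcsine distribution $\nu$ on $[e^{-L_0},1]$ satisfies the classical relations

$$
\int\log|v-z|\,\mathrm d\nu(v)\ge\log\frac{1-e^{-L_0}}4\quad(z\in\mathbb R),\qquad
\int\log v\,\mathrm d\nu(v)=\log\frac{(1+e^{-L_0/2})^2}4 .
$$

In the variable $s=-\log v$, its density is

$$
\pi^{-1}e^{-s/2}\big[(1-e^{-s})(1-e^{s-L_0})\big]^{-1/2}\qquad(0<s<L_0).
$$

Let $\omega$ be the convolution of this density with the uniform distribution on $[0,\delta]$, and put $\phi(s)=\log|1-e^s|$. Subtracting the two relations and averaging over the shift gives

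$$
\int\phi(s-s_0)\,\mathrm d\omega(s)\ge\log\rho(e^{L_0})\qquad(s_0\in\mathbb R). \tag{3.1}
$$

The formula for the density also shows that, for $s,s_0\in[0,L_0+\delta]$,

$$
\mathrm d\omega/\mathrm ds\le C\delta^{-1}e^{-s/2},\qquad \omega([s_0-1,s_0+1])\ge ce^{-s_0/2}. \tag{3.2}
$$

We now transfer $\omega$ to the $\lambda_i$. Replacing each root of $p$ by its modulus cannot increase $|p|$ on the positive axis, so assume that all roots are positive. For each root, delete the nearest good index on each side, where one exists, allowing equality with the root. The remaining good indices have weight at least $L_0+2\delta$.

Put $\alpha=(L_0+2\delta)/(L_0+\delta)$, so that $\alpha\le5/4$ and $\log\alpha\ge c\delta/L_0$. For the remaining good indices $j$, lay intervals of length $a_j/\alpha$ end to end in increasing order, starting at zero. They cover $[0,L_0+\delta]$. Define $\lambda(s)=\lambda_j$ on the interval belonging to $j$.

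Fix a root $r$. The nondecreasing function $z(s)=\log(\lambda(s)/r)$ is negative to the left of some $s_0\in[0,L_0+\delta]$ and positive to its right. Put

$$
u=s-s_0,\qquad D(s)=\log^+\big(\alpha|u|/|z(s)|\big).
$$

Suppose $s$ belongs to $j$, and let $i$ be the deleted neighbor of $r$ on the same side. Then $|z(s)|\ge|\log(\lambda_j/\lambda_i)|$ and $\alpha|u|\le\Lambda_{ij}$. Since both neighbors are good,

$$
\int_0^{L_0+\delta}D(s)\,\mathrm ds\le2D_*. \tag{3.3}
$$

It follows that $|z(s)|\ge3|u|/4$ whenever $|u|\ge1$. Otherwise, monotonicity would give $D\ge\log(7/6)$ on the last eighth of the segment from $s_0$ to $s$, contradicting (3.3) for small $c_0$.

The derivative of $\phi(u)$ with respect to $\log|u|$ is $\psi(u)=u/(1-e^{-u})$, which is positive and increasing. Hence $\phi(\alpha u)-\phi(u)$ is nonnegative, and is at least $c\delta/L_0$ for $0<|u|\le1$. We also have

$$
\phi(\alpha u)-\phi(z(s))\le CD(s)e^{u/2}.
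$$

This is immediate if $|z(s)|\ge\alpha|u|$. Otherwise, the left side is at most $D(s)$ times the maximum of $\psi$ between $z(s)$ and $\alpha u$. That maximum is at most $C(1+|u|)$ if $u\ge-1$, and at most $\psi(3u/4)$ if $u<-1$. Both bounds are at most $Ce^{u/2}$.

Using (3.2) and (3.3), we conclude for small $c_0$ that

$$
\int\big[\phi(z(s))-\phi(s-s_0)\big]\,\mathrm d\omega(s)\ge\big(c\delta/L_0-CD_*/\delta\big)e^{-s_0/2}\ge0 .
$$

Apply (3.1) and sum over the roots to obtain $\int\log|p(\lambda(s))|\,\mathrm d\omega(s)\ge t\log\rho(e^{L_0})$. ∎

We can now prove the main result.

**THEOREM 3.2.** *There are absolute constants $c,C>0$ for which the following holds. Let $\kappa\ge8$, $0<\eta\le1$, and $\zeta=\eta/\log\kappa$. Let $B\in\mathbb R^{m\times n}$ have full rank, with $d=n-m\ge C\zeta^{-19}$. Let $\mathcal F$ be any class of $S\le c\zeta^{18}d^2$ bits. Then there is a symmetric $A$ with $I\preceq A\preceq\kappa I$ such that*

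$$
\mathcal E_t(Z^TAZ,Z^TGZ)\ge\rho(e^{-\eta}\kappa)^t
$$

*for every $G\in\mathcal F$ and every $1\le t\le c\zeta^4d$.*

*Proof.* Put $L=\log\kappa$, $L_0=L-\eta$, and $\delta=\eta/8$. Note that $2\le L\le1/\zeta$, and that the threshold in Lemma 3.1 satisfies $D_*\ge c\zeta^2L$.

By Lemma 2.4, $\bar\ell_d-\bar\ell_1$ is at least $(d-1)\tau$, and is at most $C\sqrt{d\tau}$ when $d\tau\le1$. We may therefore choose $\tau$ so that

$$
2(\bar\ell_d-\bar\ell_1)=L-2\delta,\qquad c/d\le\tau\le L/d .
$$

Lemma 2.3 then gives

$$
\mathbb P\{U(\ell)-U(\bar\ell)\ge v\}\le e^{Ld-v/2}. \tag{3.4}
$$

*The condition number.* Take $v=4Ld$, and use (2.3) and Lemma 2.5. With probability at least $3/4$, we have $\|\ell-\bar\ell\|^2\le8L^2$, and all gaps of $\ell$ are at most $3\chi$.

Suppose that, on this event, $\ell_d>\bar\ell_d+\delta/2$. Then at least $\min\{d,\delta/(12\chi)\}$ coordinates of $\ell-\bar\ell$ exceed $\delta/4$. Since $\chi\le(L/d)^{1/4}$ and $d\ge C\zeta^{-19}$, this contradicts the bound on the norm. Similarly, $\ell_1\ge\bar\ell_1-\delta/2$. Thus $H_\tau$ has condition number at most $\kappa$ with probability at least $3/4$.

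*The weights.* Put $\sigma=c_1\zeta^3$, where $c_1$ is a small absolute constant, and let $k=\lfloor\sigma^2d/L\rfloor$. We apply Lemma 3.1 to the first $d-k$ eigenvalues, with

$$
a_i=2(\bar\ell_{i+k}-\bar\ell_i)/k .
$$

By Lemma 2.4, we may take $a=CL/(\sigma d)$. Telescoping the sum $\Lambda_{ij}$ and using both parts of that lemma gives, for $i\ne j$,

$$
\big|\Lambda_{ij}-2|\bar\ell_i-\bar\ell_j|\big|\le C_1\sigma,\qquad
\frac{\Lambda_{ij}}{2|\bar\ell_i-\bar\ell_j|}\le\frac a\tau\le\frac{CL}\sigma , \tag{3.5}
$$

with constants independent of $c_1$. For small $c_1$, the total weight lies between $L-3\delta$ and $L$.

Consider first the crowding $\bar D_i$ of the points $e^{2\bar\ell_j}$. The indices $j$ with $\Lambda_{ij}\le2C_1\sigma$ have total weight at most $4C_1\sigma$. By (3.5), they contribute at most $C\sigma\log(L/\sigma)$. Every other index contributes at most $C\sigma a_j/\Lambda_{ij}$, and comparison with $\int\mathrm ds/s$ bounds the sum of these terms by $C\sigma\log(L/\sigma)$ also. We fix $c_1$ so small that $\bar D_i\le D_*/2$.

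*The random eigenvalues.* Suppose that $U(\ell)-U(\bar\ell)\le\varepsilon d^2$, where $\varepsilon=c_2\zeta^{18}$. For $0<r\le1$, we have $(1-r)^2\le2h(r)$. Hence $\log^+(1/r)\le h(r)+\sqrt{2h(r)}$ for all $r>0$. By (2.3) and the Cauchy–Schwarz inequality,

$$
\sum_{i\ne j}\log^+(1/r_{ij})\le C\sqrt\varepsilon\,d^2 .
$$

The crowding of the actual eigenvalues satisfies $D_i\le\bar D_i+\sum_{j\ne i}a_j\log^+(1/r_{ij})$. The indices that are not good therefore have total weight at most

$$
Ca^2\sqrt\varepsilon\,d^2/D_*\le C\sqrt\varepsilon\,L\zeta^{-8}\le\delta,
$$

provided $c_2$ is small. The good indices have weight at least $L-4\delta=L_0+4\delta$. Since $2ta\le\delta$ for $t\le c\zeta^4d$, Lemma 3.1 yields $\mathcal E_t(H_\tau,I)\ge\rho(e^{L_0})^t$ for all these $t$.

*The preconditioners.* By (3.4) and the assumption on $d$, the last conclusion fails with probability at most $e^{-\varepsilon d^2/4}$. By Corollary 2.2, the corresponding conclusion fails for some member of $\mathcal F$ with probability at most $2^Se^{-\varepsilon d^2/4}\le1/4$.

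Some realization of $H_\tau$ therefore has condition number at most $\kappa$ and satisfies all the required lower bounds. Let $H$ be its multiple with smallest eigenvalue 1. This scaling leaves $\mathcal E_t$ unchanged, and we take

$$
A=ZHZ^T+I-ZZ^T. \tag{3.6}
$$

∎

By (1.2), the factor in Theorem 3.2 is sharp as $\eta\to0$. The next example shows that the storage threshold is sharp up to powers of $\log\kappa$ when $\eta$ is fixed.

*Example* 3.3. The set $\{I\preceq H\preceq\kappa I\}$ is a ball of radius $(\kappa-1)/2$ in the spectral norm. By comparing volumes, it has a $\frac12$-net with at most $(2\kappa)^{d(d+1)/2}$ members. The member $M$ nearest to $H$ satisfies $\frac12H\preceq M\preceq\frac32H$. The matrices $G=ZMZ^T$ thus form a class of $O(d^2\log\kappa)$ bits that always achieves a condition number of at most 3.

*Remark* 3.4. Take $\kappa=d^2$ and $\eta=1$. For large $d$, no class of $cd^2/\log^{18}d$ bits can guarantee to halve the error in $cd/\log^4d$ steps. The termination bound $n-m+2$ of [10] therefore describes worst-case convergence as well, up to logarithmic factors, for every such class.

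## 4. Termination

If the entries of $G$ are exact real numbers, eigenvalues can be made to coincide. This is a multiplicative inverse eigenvalue problem; see Friedland [6] for the classical version. In this section, $Z$ may be any basis for the nullspace, since the spectrum of $M^{-1}H$ does not depend on that choice.

For $1\le k\le d$, split $d$ into positive integers $d_1,\dots,d_k$ that differ by at most one, and define

$$
s(k)=\sum_{j=1}^k\frac{d_j(d_j+1)}2,\qquad\text{so that}\qquad 0\le s(k)-\frac12\Big(\frac{d^2}k+d\Big)\le\frac k8 .
$$

**THEOREM 4.1.** *Let $B$ have full rank and let $1\le k\le d$.*

1. *For every symmetric $A$ with $Z^TAZ$ positive definite, there is an admissible $G$ for which $M^{-1}H$ has $k$ distinct eigenvalues. Its pattern depends only on $B$ and $k$, and has $s(k)$ positions in the upper triangle.*
2. *Suppose a linear space of symmetric matrices contains, for each $A$ in a set of positive measure, an admissible $G$ giving at most $k$ distinct eigenvalues. Then its dimension is at least $s(k)-k+1$.*

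*Proof.* Permute the variables so that $B=[B_1\ B_2]$ with $B_1$ nonsingular, and use the basis $Z$ whose last $d$ rows form the identity. Then $G=\operatorname{diag}(0,M)$ gives $Z^TGZ=M$.

Partition $H$ into blocks of orders $d_j$, and seek $M=\operatorname{diag}(\varepsilon N_1,\dots,\varepsilon^kN_k)$. The number $\varepsilon^{-j}$ is an eigenvalue of multiplicity $d_j$ if the Schur complement of $H-\varepsilon^{-j}M$ onto block $j$ vanishes. With $*$ denoting all other blocks, this condition is

$$
H_{jj}-N_j-H_{j*}K_j^{-1}H_{*j}=0,\qquad K_j=H_{**}-\operatorname{diag}_{i\ne j}(\varepsilon^{i-j}N_i). \tag{4.1}
$$

Let $\Sigma_j$ multiply each block row $i<j$ by $\varepsilon^{j-i}$, leaving the others unchanged. For positive definite $N_i$, the matrix $K_j^{-1}=(\Sigma_jK_j)^{-1}\Sigma_j$ extends smoothly to $\varepsilon=0$, where it equals $\operatorname{diag}(0,H_{>j,>j}^{-1})$. At $\varepsilon=0$, equations (4.1) therefore have the positive definite solution

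$$
N_j=H_{jj}-H_{j,>j}H_{>j,>j}^{-1}H_{>j,j},
$$

and their Jacobian with respect to $(N_1,\dots,N_k)$ is $-I$. The implicit function theorem proves (1).

For (2), let the dimension of the space be $s$. Write $H=M^{1/2}NM^{1/2}$ and normalize $M$ to have unit trace, so that it has at most $s-1$ parameters. The symmetric matrices $N$ with eigenvalue multiplicities $\mu_1,\dots,\mu_l$, where $l\le k$, form a manifold of codimension

$$
\sum_j\mu_j(\mu_j+1)/2-l\ \ge\ s(k)-k .
$$

If $s-1<s(k)-k$, the attainable matrices $H$, and hence the attainable $A$, form a null set. ∎

For $d\ll s\ll d^2$, the optimal number of distinct eigenvalues with $s$ real entries is thus asymptotic to $d^2/(2s)$. The constraints can allow a diagonal block to achieve the same count.

**THEOREM 4.2.** *Assume $n\ge s(k)$. For a nonempty open set of pairs $(A,B)$, there is a positive diagonal $G$ for which $M^{-1}H$ has $k$ distinct eigenvalues. For almost every pair, there is a complex diagonal $G$ for which $M$ is nonsingular and the minimum polynomial of $M^{-1}H$ has degree at most $k$.*

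*Proof.* Fix a solution $(H,M)$ of (4.1), with $\varepsilon>0$ so small that the Jacobian is nonsingular. For each block $j$, choose $d_j(d_j+1)/2$ vectors supported on that block whose outer products form a basis for its symmetric matrices. After a linear transformation, their outer products sum to $M_{jj}$.

Use these vectors, padded with zero rows, as the rows of $Z$. Choose $B$ with this nullspace and $A$ with $Z^TAZ=H$. Then $G=I$ gives $Z^TGZ=M$, and changes in its diagonal produce every block diagonal change in $M$. The implicit function theorem, applied to the same Schur complements, gives a positive diagonal solution for all nearby $(A,B)$.

For the second assertion, use a basis $Z$ that is rational in $B$. The complex pairs for which a suitable $G$ exists form a constructible set, by Chevalley's theorem. This set contains a real open set, so it is Zariski dense. Its complement therefore lies in a proper algebraic variety. ∎

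*Example* 4.3. For $n=10000$ and $m=9600$, we have $s(9)=9090$. On an open set of problems, a positive diagonal block thus reduces the Krylov bound of [10] from 402 to 11.

*Remark* 4.4. These gains cannot be retained in general with short words. Since $s(k)\le2d^2/k$, storing each entry in $c\zeta^{18}k$ bits gives a class to which Theorem 3.2 applies, under its hypotheses on $d$ and $\kappa$.

## 5. Other iterative methods

Theorem 3.2 does not cover nonsymmetric or variable preconditioners, or those that themselves use products with $A$. We now allow all of these, at the price of a storage threshold that decreases with $t$.

A *method with $S$ bits and $t$ products* first assigns to $A$ one of at most $2^S$ summaries. Given the summary, $B$, and the right-hand side, it makes $t$ adaptively chosen products with $A$ and returns $\hat x$. Its other computations are deterministic and measurable, but otherwise unrestricted.

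For $b_2=0$ and $I\preceq A\preceq\kappa I$, projected Chebyshev iteration is such a method with $S=0$. Its relative error is at most

$$
\varepsilon_t^*=1\Big/T_{t+1}\Big(\frac{\kappa+1}{\kappa-1}\Big),
$$

where $T_{t+1}$ is the Chebyshev polynomial. We again take $Z$ orthonormal. The proof below runs the method on many inputs with one summary, an idea that goes back to Yao's work on inverting permutations [18].

**THEOREM 5.1.** *Let $B$ have full rank, $\kappa>1$, and $0<\theta<1$. Let the integers $t\ge0$ and $w$ satisfy $C(t+1)^3/\theta^2\le w\le d/(t+2)$. For every method with $t$ products and*

$$
S\le c\,\theta^4dw/(t+1)^6
$$

*bits, there is a system (1.1) with $I\preceq A\preceq\kappa I$, $b_2=0$, and $x\ne0$ for which*

$$
\|\hat x-x\|_A\ge\sqrt{1-\theta^2}\ \varepsilon_t^*\,\|x\|_A .
$$

*Moreover, $Z^TAZ$ has at most $2w+1$ nonzero entries in each row.*

*Proof.* By using (3.6), it suffices to consider systems with coefficient matrix $H$. Put $k=t+1$.

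Take a matrix whose eigenvalues are the $k+1$ extreme points of $T_k$, mapped to $[1,\kappa]$, and apply the Lanczos process to a worst right-hand side for step $k$ of CG. This gives a tridiagonal matrix $J$, indexed by $0,\dots,k$, for which CG on $J\xi=e_0$ has relative error $\varepsilon_t^*$ at step $k$. At that step, CG minimizes over the vectors with last coordinate zero. With $\varsigma=1/(J^{-1})_{kk}$, we therefore have

$$
\varsigma\,\xi_k^2=(\varepsilon_t^*)^2\,\xi^TJ\xi .
$$

Let $p=\lfloor d/((k+1)w)\rfloor$. Let $Q_1,\dots,Q_k$ be independent block diagonal matrices, each with $p$ independent Haar orthogonal blocks of order $w$. Put $R_0=I$ and $R_j=Q_j\cdots Q_1$. Define $H$ to have blocks $J_{ij}R_iR_j^T$, padded by an identity matrix. It has the required spectrum and sparsity.

For the right-hand side $(v,0,\dots,0)$, the solution has components $x_j=\xi_jR_jv$. Taking a Schur complement gives

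$$
\frac{\|\hat x-x\|_H}{\|x\|_H}\ge\varepsilon_t^*\,\frac{\|\hat x_k/\xi_k-R_kv\|}{\|v\|}. \tag{5.1}
$$

Put $g=\lfloor\theta^2w/(16k^3)\rfloor$, and let $V$ consist of $p$ stacked copies of the first $g$ columns of $I_w$. Fix one summary, whether or not it is the correct one, and run the method simultaneously with each column of $V$ as $v$. Regard the outputs as queries made in round $k$.

Let $\mathcal K_j\subset\mathbb R^{pw}$ be spanned by the restrictions, to the $p$ individual blocks, of the vectors $q_j$ and $Q_{j+1}^Tq_{j+1}$. Here $q=(q_0,\dots,q_k)$ ranges over the queries in rounds $1,\dots,j$, and the second vectors are omitted if $j=k$. This space has dimension at most $2gk$ in each block, and $\mathcal K_0=\{0\}$. If $\Pi_j$ is its orthogonal projector, then

$$
\|\Pi_jR_jV\|_F\le\|\Pi_{j-1}R_{j-1}V\|_F+Y_j,\qquad Y_j=\|\Pi_jQ_j(I-\Pi_{j-1})R_{j-1}V\|_F .
$$

Condition on all $Q_i$ with $i\ne j$, and on the products with $Q_j$ and $Q_j^T$ arising in the first $j-1$ rounds. These data determine $\mathcal K_j$, $\mathcal K_{j-1}$, and the restriction of $Q_j$ to $\mathcal K_{j-1}$. By invariance of Haar measure, applied one product at a time, the blocks of $Q_j$ remain independent Haar isometries between the orthogonal complements. These have dimension at least $w/2$. Hence, conditionally, $\mathbb EY_j^2\le4pg^2k/w$, and $Y_j$ is 1-Lipschitz in the Frobenius norm of these isometries.

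A 1-Lipschitz function on a product of special orthogonal groups of orders at least $N$ exceeds its mean by $u$ with probability at most $e^{-(N-2)u^2/24}$ [12, Theorem 5.17]. This applies here, since $Y_j$ involves each isometry on a proper subspace only. Take $u=\theta\sqrt{pg}/(2k)$. The choice of $g$ gives $\mathbb EY_j\le u$, and consequently

$$
\mathbb P\{\|\Pi_kR_kV\|_F>\theta\|V\|_F\}\le ke^{-cwu^2}\le k\exp(-c\theta^4dw/k^6).
$$

The hypotheses make this less than $2^{-S}$. For some $H$, the event therefore fails for every summary, including the correct one. Some column $v$ of $V$ then has $\|\Pi_kR_kv\|\le\theta\|v\|$. Its output satisfies $\hat x_k\in\mathcal K_k$, and (5.1) proves the result. ∎

*Remark* 5.2. For fixed $t$ and $\theta$, the choice $w=\lfloor d/(t+2)\rfloor$ gives a threshold of order $d^2$. Smaller values of $w$ give sparse reduced Hessians, with a threshold proportional to their number of nonzero entries.

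## 6. Conclusion

We have determined, up to powers of $\log\kappa$, the storage that admissible constraint preconditioners need in order to improve the worst-case CG convergence factor on large general problems. The threshold is $(n-m)^2$ bits. Below it, neither a smaller condition number nor eigenvalue clustering yields an appreciable guaranteed gain over the range of steps in Theorem 3.2. Exact real entries do permit earlier termination, but in the worst case the saving in entries is lost in the precision that they require. For a fixed number of products, the quadratic barrier holds for every deterministic method.

These results are asymptotic, and we have not optimized their constants or exponents. They do not limit preconditioners that exploit a known structure in $A$. Nor do they limit incomplete factorizations that occupy as much memory as a sparse $A$ itself. Whether the threshold of Theorem 3.2, which is independent of $t$, also holds for the general methods of section 5 remains open.
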